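# On the price of a fixed timetable for bandit streaming algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Several bandit algorithms with limited arm memory move through the stream on a timetable that is fixed before any reward is seen. We determine what this costs in gap-dependent regret. With $K$ arms, memory $M$, a constant number $P$ of passes and a long horizon $T$, the best guarantee is
$$\tilde\Theta\Big((T/M)^{\frac1{P+1}}\,(K/M)^{\frac{P-1}{P+1}}\Big)\cdot\sum_{i\ne *}\frac1{\Delta_i}.$$
Algorithms that control the speed of the stream do not pay the power of $K/M$. We also find the optimal guarantee for all shorter horizons. To come within logarithmic factors of UCB1, a timetable needs $\tilde\Theta(K/M)$ passes, although $O(\log T)$ passes suffice without one. Shuffling the stream replaces the penalty parameter $K/M$ by $K^{1/(2^{M-1}-1)}$, and this is tight for long horizons.

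## 1 Introduction

This paper proves limits on regret minimization when the arms of a bandit arrive in a stream and only $M$ of the $K$ arms fit in memory. An arm can be pulled only while it is stored. Once discarded, it is unavailable until the next pass.

Rathod [1], building on Chaudhuri and Kalyanakrishnan [2], proposed the algorithms UCB-LAM and 2-pass UCB-LAM, which use $O(\log\log T)$ passes and two passes respectively. Both cut a pass into sub-phases whose lengths are set in advance. Rewards decide which arms are pulled and kept, while the clock decides when the stream moves. We call such algorithms *timetabled*. This property serves a stated aim of [1], which is to plan ahead the use of the storage that holds the dormant arms. It also lets many learners share one scan of a catalogue.

The $O(\sqrt{T\log T})$ bounds of [1] rely on sub-phases that are long in terms of the gaps. That paper leaves open what a constant number of passes can achieve over shorter horizons. We answer this for the whole class of timetabled algorithms. Our measure is the *regret ratio*, the smallest $\Lambda$ such that the regret is at most $\Lambda\sum_{i\ne*}1/\Delta_i$ on every instance. With unlimited memory, UCB1 has ratio $O(\log T)$.

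Our contributions:

- We prove a lower bound on the ratio for every horizon, and match it up to factors polynomial in $P$ and $\log T$ (Theorem 4.5). For two passes the optimal ratio is $\tilde\Theta(\min\{(T/K)^{4/7},(T/M)^{2/5},(TK/M^2)^{1/3}\})$.
- We show that extra passes remove the penalty only slowly. For $T\ge K^3$, a polylogarithmic ratio requires $MP=\tilde\Omega(K)$, and this is tight (Theorem 4.6).
- We settle the effect, for long horizons, of the initial shuffle that [2] uses and [1] omits. With constant memory the penalty remains polynomial in $K$, but each additional cell takes roughly its square root (Theorem 5.4).

## 2 Related work

Regret with bounded arm memory was studied in [2, 3], and a single-pass lower bound was proved in [4]. For $P$ passes and small memory, the worst-case regret is $\tilde\Theta(K^{1-\alpha}T^\alpha)$ with $\alpha=2^P/(2^{P+1}-1)$ [5, 6, 7]. In particular, a two-pass $\sqrt{T\log T}$ bound cannot hold uniformly over instances.

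For gap-dependent regret, Agarwal, Khanna and Patil [5] obtain ratio $\tilde O(T^{1/(P+1)})$ with constant memory, for $P<\log T$. Their algorithm advances the stream as soon as the current arm looks poor. Li et al. [6] show that the exponent of $T$ is optimal. For one pass, $M<2K/3$ and large $T$, Ye, Zhang and Zhao [8] show that the ratio is $\Theta(\sqrt{T/M})$. These lower bounds hold for all algorithms, and we know of no stronger ones for timetabled algorithms. Ours agrees with [8] at $P=1$. For constant $P\ge2$, constant $M$ and long horizons, it exceeds the *upper* bound of [5] by $K^{(P-1)/(P+1)}$, up to logarithms.

Batched bandits behave differently. There, fixing the batch times in advance costs at most logarithmic factors and a polynomial in the number of batches [9, 10].

We borrow several ideas. Dividing the stream into zones that are attacked in reverse order comes from [5], as does elimination against a running estimate of the best mean. A cluster of $\Theta(M)$ nearly tied arms appears in [8]. The two branches of recursion (1) below correspond to the minimax and geometric grids of [9, 10]. Theorem 4.6 uses sequential halving [11].

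## 3 Preliminaries

### 3.1 RAM model with a timetable

Throughout, $2\le M<K\le T$ and $1\le P\le T$. The learner knows these four numbers and nothing about the gaps. (The hybrid algorithm of [1], which is given the smallest gap, is therefore outside our scope.) Arms are known by their positions $1,\dots,K$, which are the same in every pass.

A *timetable* is a family of integers $t(p,i)\in[0,T]$, nondecreasing in the lexicographic order of $(p,i)$. In pass $p$, arm $i$ arrives after exactly $t(p,i)$ pulls. An arm can enter memory only when it arrives, and it can be discarded at any time. Memory holds at most $M$ arms, and each round pulls one of them.

A learner is *timetabled* if its timetable does not depend on rewards. The timetable may be non-uniform and may depend on a private random seed. All other decisions may be fully adaptive. UCB-LAM and 2-pass UCB-LAM are timetabled, apart from a shift by one position when they skip the carried arm. One extra cell absorbs that shift.

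Our lower bounds allow the learner to remember its entire history. Our main algorithm keeps only $O(M)$ words, as in the RAM model of [1].

### 3.2 Regret ratio

Rewards lie in $[0,1]$ and are independent. Arm $i$ has mean $\mu_i$, and the best arm $*$ is unique. With $a_t$ the arm pulled in round $t$, put
$$\Delta_i=\mu_*-\mu_i,\qquad H=\sum_{i\ne*}\frac1{\Delta_i}\ge \frac K2,\qquad R=\mathbb E\sum_{t\le T}\Delta_{a_t}.$$
The ratio of a learner is the supremum of $R/H$ over instances. Let $\Lambda_{\rm worst}$ be the infimum of this ratio over timetabled learners. Define $\Lambda_{\rm shuf}$ in the same way when the arms are first permuted uniformly at random, unseen by the learner, and $R$ includes the average over the permutation.

All our rates come from one recursion. For $h\ge1$, let $\rho(h)$ be the unique $\rho\ge1$ for which
$$b_0=1,\qquad b_{p+1}=\rho\max\{\sqrt{b_p},\,b_p/h\},\qquad b_{P+1}=T/K. \tag{1}$$
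The sequence $b_p$ is nondecreasing. So it uses the first branch for some number $k\ge1$ of steps, and the second branch afterwards. Switching at any other step cannot give a larger value. Hence $b_{P+1}=\max_k\rho^{2-2^{1-k}}(\rho/h)^{P+1-k}$, and
$$\rho(h)=\min_{1\le k\le P+1}\big(h^{P+1-k}\,T/K\big)^{1/(P+3-k-2^{1-k})}. \tag{2}$$
If $T/K\ge h^{P+2}$, substitution in (1) gives
$$\rho(h)=(h^PT/K)^{1/(P+1)},\qquad b_{p+1}/b_p=\rho/h\quad(p\ge1). \tag{3}$$

We use the following standard fact. It combines [12, Lemma 1], Pinsker's inequality, and the bound $\mathrm{kl}(a,b)\le6(a-b)^2$ on $[1/4,3/4]$.

**Fact 3.1.** *Let $\mu,\nu$ be Bernoulli mean vectors whose differing entries lie in $[1/4,3/4]$. Stop a learner at a stopping time, and let $N_i$ count its pulls of arm $i$. For any event $E$ determined by then,*
$$|\mathbb P_\mu(E)-\mathbb P_\nu(E)|\le\Big(3\sum_i(\mu_i-\nu_i)^2\,\mathbb E_\mu N_i\Big)^{1/2}.$$

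Below, $\log$ has base 2, and $c,C$ are positive absolute constants that may change between lines. A tilde hides powers of $\log T$.

## 4 Multi pass algorithms

### 4.1 Intuition behind the trade-off

Suppose pass $p$ spends $b_p$ rounds per arm. Place somewhat more than $M$ arms side by side, with gaps $\Delta\approx b_p^{-1/2}$, and make all other arms poor. Then $H\approx K+M/\Delta$.

The stream cannot slow down at this block, so the best arm is likely to be lost. It cannot hurry back either, so the loss lasts about $Kb_{p+1}$ rounds. A ratio of $\rho$ therefore requires $Kb_{p+1}\Delta\lesssim\rho(K+M/\Delta)$. This is (1) with $h=K/M$.

### 4.2 Description of FIFO-LAM

The matching algorithm protects one arm, the *king*, and evicts the others in order of arrival. Each arrival creates a new *copy* of the arm with fresh statistics. Put $\ell=2\ln T$ and $r(n)=\sqrt{\ell/n}$.

**Algorithm 1 (FIFO-LAM).** The input is $b_1,\dots,b_P$ from (1). Set $B_p=\lceil b_p\rceil$ and $\theta=0$. The first copy to arrive is the initial king. Stop as soon as $T$ pulls have been made.

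1. Pass $p$ consists of $2K$ slots of $B_p$ rounds each. Arm $i$ arrives at the start of slot $i$. The last $K$ slots have no arrivals.
2. At an arrival, if all $M$ cells are occupied, evict the earliest-arrived copy other than the king. Store the new copy.
3. In each round, move a pointer cyclically to the next occupied cell and pull its copy. Let $n$ and $\hat\mu$ be that copy's updated count and empirical mean.
   - If $\hat\mu-r(n)>\theta$, make it the king and set $\theta=\hat\mu-r(n)$.
   - If $\hat\mu+r(n)<\theta$ and it is not the king, discard it.
4. At the end of a pass, keep only the king. After pass $P$, pull the king.

### 4.3 Preliminary arguments for the regret bounds

The four lemmas below are proved in Appendix A. We begin with the lower bound.

A *block* $J$ is a set of $8MP$ consecutive positions. Round $s$ is *inside* $J$ if $t(p,\min J)<s\le t(p,\max J)$ for some $p$. For $\beta\ge1$ and $j\in J$, let $\mu^{J,j}$ be the Bernoulli instance with mean $\frac12+\frac1{8\sqrt\beta}$ at $j$, mean $\frac12$ on the rest of $J$, and mean $0$ elsewhere.

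**Lemma 4.1.** *Fix a deterministic timetabled learner and $t\le T$. Suppose at most $\min\{t/2,|J|\beta\}$ of the first $t$ rounds are inside $J$. Then*
$$\frac1{|J|}\sum_{j\in J}R(\mu^{J,j})\ge\frac{t}{32\sqrt\beta},\qquad H(\mu^{J,j})\le10\max\{|J|\sqrt\beta,\,K\}.$$

Every timetable either starts too slowly or has many blocks to which this lemma applies. This gives the following bound.

**Lemma 4.2.** *If $K\ge128MP^2$, then $\Lambda_{\rm worst}\ge c\,\rho(K/M)/P^3$.*

**Splitting the regret of FIFO-LAM.** Give each copy its own reward sequence. Let $\mathcal C$ be the event that, for every copy and every $n\le T$, the average of the first $n$ rewards is within $r(n)$ of the mean. By Hoeffding's inequality, $\mathbb P(\mathcal C^c)\le2PKTe^{-2\ell}\le2/T$.

On $\mathcal C$, the king's mean is at least $\theta$, and step 3 never discards the best arm. Moreover, a copy of arm $i$ that survives its $n$-th pull satisfies, just after that pull,
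$$\mu_i-2r(n)\le\theta\le\mu_i+2r(n). \tag{4}$$

Let $\theta_p$ be the threshold at the end of pass $p$. Call arm $i$ *near* after pass $p$ if $\Delta_i\le2(\mu_*-\theta_p)$, and *far* otherwise. Let $D_p$ be the largest gap of a near arm. Set $D_p=0$ outside $\mathcal C$, and also if the horizon ends before pass $p$ does.

**Lemma 4.3.** *Assume $\mathcal C$ holds and pass $p$ is completed. Suppose the copy of the best arm that arrives in this pass stays for $A$ slots. Put $\sigma^2=19\ell M/B_p$. Then*
$$A\ge M-1,\qquad D_p\le\frac{54\ell H}{AB_p},\qquad D_p\le\frac\sigma{\sqrt A}.$$
*Any copy that shares the memory with it for $a$ full slots has gap at most $\sigma/\sqrt a$.*

**Lemma 4.4.** *FIFO-LAM satisfies*
$$R\le C(b_1+P\ell)H+4K\sum_{p=1}^Pb_{p+1}\,\mathbb ED_p.$$

**Theorem 4.5 (Main result).** *If $K\ge128MP^2$, then for every $T\ge K$,*
$$\frac{c}{P^3}\,\rho(K/M)\le\Lambda_{\rm worst}\le CP\log T\cdot\rho(K/M).$$
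*The upper bound holds for all $2\le M<K$.*

*Proof.* The lower bound is Lemma 4.2. For the upper bound, run FIFO-LAM with $h=K/M$. Since $A\ge M/2$ and $H\ge K/2$, Lemma 4.3 gives
$$D_p\le\frac{108\,\ell H}{Mb_p},\qquad D_p\le\sqrt{\frac{38\ell}{b_p}}\le\frac{C\ell H}{K\sqrt{b_p}}. \tag{5}$$
By (1), $Kb_{p+1}D_p\le C\ell\rho H$. Now apply Lemma 4.4 with $b_1=\rho$. ∎

Formula (3) turns this into the rate in the abstract. The penalty does not show in worst-case regret, where FIFO-LAM attains the known optimal rate up to a factor $O(P\sqrt{\log T})$ (Remark A.1).

The next theorem, also proved in Appendix A, covers large numbers of passes.

**Theorem 4.6.** *Let $K\ge32MP$, and put $\lambda=\min\{K/(MP),\sqrt{T/K}\}$. Then $\Lambda_{\rm worst}\ge c\lambda$. If also $P\ge8\log^2T$, then $\Lambda_{\rm worst}\le C\lambda\log^4T$. The algorithm stores $M$ arms and $O(MP)$ further words.*

Take constant $M$ and $T=K^3$. A polylogarithmic ratio then takes $\tilde\Theta(K)$ passes with a timetable, against $O(\log K)$ passes without one [5].

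## 5 Constant pass algorithms

### 5.1 Two passes

Theorem 4.5 and formula (2) describe two passes at every horizon.

**Corollary 5.1.** *Let $P=2$ and $h=K/M\ge512$. Then $c\rho\le\Lambda_{\rm worst}\le C\rho\log T$, with $\rho$ as follows.*

| Horizon | $\rho$ |
|---|---|
| $1\le T/K\le h^{7/3}$ | $(T/K)^{4/7}$ |
| $h^{7/3}\le T/K\le h^4$ | $(T/M)^{2/5}$ |
| $T/K\ge h^4$ | $(TK/M^2)^{1/3}$ |

For comparison, fix $K$ and $M$ with $K/M$ large, and let $T$ grow. The first pass of 2-pass UCB-LAM lasts $O(\sqrt T)$ rounds, and its second pass reaches the last block after time $T/2$. Lemma 4.1 with $t=\lfloor T/2\rfloor$ and $\beta=\Theta(\sqrt T)$ gives an instance with $R=\Omega(T^{3/4})$ and $H=O(T^{1/4})$.

So every learner on that timetable has ratio $\Omega(\sqrt T)$. Retiming the passes lowers the exponent of $T$ to $1/3$, and the table gives the limit in all three parameters.

### 5.2 Shuffled streams

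Shuffling breaks up the blocks used above. A different instance remains hard. Put
$$h_M=K^{1/(2^{M-1}-1)},$$
which equals $K,K^{1/3},K^{1/7},\dots$ for $M=2,3,4,\dots$

The instance has a best arm and $M$ levels below it. Level $j$ has about $g_j$ arms of gap $\delta g_j$, where $g_1=1$, $g_{j+1}\approx h_Mg_j^2$ and $g_M\approx K$. Each level adds only about $1/\delta$ to $H$.

In a random order, an arm of level $j$ is followed by one of level $j+1$ before it can be evaluated. The best arm and one arm from each level then compete for $M$ cells. Dropping any of these $M+1$ arms is equally costly, on this instance or on one obtained by raising a single mean.

Appendix B makes this precise and shows that FIFO-LAM matches it.

**Lemma 5.2.** *If $K\ge128PM^2$ and $T\ge K^{3P+5}$, then $\Lambda_{\rm shuf}\ge c\,\rho(h_M)/(M^8P^5)$.*

**Lemma 5.3.** *On a shuffled stream with $M\le K/2$, FIFO-LAM satisfies $\mathbb ED_p\le C\ell Mh_MH/(KB_p)$.*

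**Theorem 5.4.** *If $K\ge128PM^2$ and $T\ge K^{3P+5}$, then*
$$\frac{c}{M^8P^5}\Big(\frac{h_M^P\,T}{K}\Big)^{\frac1{P+1}}\le\Lambda_{\rm shuf}\le CMP\log T\,\Big(\frac{h_M^P\,T}{K}\Big)^{\frac1{P+1}}.$$

*Proof.* By (3), the displayed power equals $\rho(h_M)$. The lower bound is Lemma 5.2. For the upper bound, run FIFO-LAM with $h=h_M$. Lemma 5.3 and (3) give $Kb_{p+1}\mathbb ED_p\le C\ell M\rho H$. Now apply Lemma 4.4. ∎

Fix $P$, and let $T$ be polynomial in $K$ within this range. Up to logarithmic factors, there are three consequences.

- With two cells, shuffling gains nothing.
- For constant $M$ and $P\ge2^{M-1}$, a timetable on a shuffled stream is polynomially worse than the algorithm of [5] on a worst-case stream.
- To reach ratio $(T/K)^{1/(P+1)}$, memory $(1+o(1))\log\log K$ is necessary and sufficient.

## 6 Conclusion

Fixing the passes in advance is nearly free for worst-case regret, but polynomially expensive for gap-dependent regret. The penalty parameter is $K/M$ in a worst-case order and $K^{1/(2^{M-1}-1)}$ after a shuffle. No choice of sub-phase lengths, allocation rule or recommendation rule in the algorithms of [1, 2] avoids it.

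We have not determined the exact logarithmic factors or the polynomial factors in $P$ and $M$. Shuffled streams with $T<K^{3P+5}$ also remain open.

## Appendix

## A Proofs for Section 4

**Proof of Lemma 4.1.** Put $\Delta=1/(8\sqrt\beta)$. Let $\mu^0$ have mean $\frac12$ on $J$ and $0$ elsewhere. Call a round *outside* if it is not inside $J$.

No arm of $J$ enters memory between the arrival of $\max J$ and the next arrival of $\min J$. Hence at most $MP$ distinct arms of $J$ are ever pulled in outside rounds. Let $E_j$ be the event that $j$ is pulled in an outside round up to time $t$. Then the average of $\mathbb P_{\mu^0}(E_j)$ over $j\in J$ is at most $1/8$.

Stop just before the first such pull of $j$, or at time $t$. All earlier pulls of $j$ are in inside rounds. Their expected number under $\mu^0$, averaged over $j$, is at most $\beta$. By Fact 3.1 and Jensen's inequality, the average of $\mathbb P_{\mu^{J,j}}(E_j)$ is at most $1/8+\sqrt{3/64}<1/2$.

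If $E_j$ fails under $\mu^{J,j}$, then at least $t/2$ rounds cost at least $\Delta$ each. This proves the regret bound. Finally, $H\le|J|/\Delta+2K$. ∎

**Zones and types.** Lemmas 4.2 and 5.2 share the following set-up. Take $\rho$ and $b_p$ from (1) for the relevant $h$. Put $U_p=Kb_p$, so that $U_1=K\rho$ and $U_{P+1}=T$.

Choose disjoint intervals of positions $Z_P,Z_{P-1},\dots,Z_0$, in this order along the stream. Give each the even length
$$n=2\lfloor K/(2P+2)\rfloor\ge K/(4P).$$
Put $u_0=0$, $u_{P+1}=T$, and $u_p=t(p,\max Z_p)$ for $1\le p\le P$.

The *type* of a timetable is the least $p\in\{0,\dots,P\}$ with $u_{p+1}\ge U_{p+1}$. For a timetable of type $p$:

- we have $u_q\le U_q$ for all $q\le p$;
- no arm of $Z_p$ arrives in pass $p+1$ before time $u_{p+1}$, because $Z_{p+1}$ precedes $Z_p$ (or $p=P$).

Fix a learner, and a type $p$ that has probability at least $1/(P+1)\ge1/(2P)$ over its seed.

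If $p=0$, give a uniformly random arm mean $1$ and all others mean $0$. With probability $n/K$ that arm lies in $Z_0$, and then the regret under a type-0 seed is at least $K\rho$. Since $H<K$, the ratio is at least $\rho/(8P^2)$, with or without shuffling. In both lemmas we may therefore assume $p\ge1$.

**Proof of Lemma 4.2.** Take $h=K/M$. The zone $Z_p$ contains $m=\lfloor n/(8MP)\rfloor$ disjoint blocks, and $m\ge\max\{4,n/(16MP)\}$. Put $\beta=16Pb_p$. Choose one of these blocks $J$, and then $j\in J$, uniformly at random. This distribution does not depend on the seed.

Fix a seed of type $p$, and let $t=u_{p+1}\ge U_{p+1}$. Different blocks have disjoint inside rounds. Those up to time $t$ all occur by time $u_p\le U_p$. So for at least half of the blocks, their number is at most
$$2U_p/m\le\min\{t/2,\,|J|\beta\}.$$
Apply Lemma 4.1 to these blocks and average over seeds. The ratio is at least
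$$\frac1{4P}\cdot\frac{Kb_{p+1}}{320\max\{128MP^2b_p,\;4K\sqrt{Pb_p}\}}\ge\frac{c\,b_{p+1}}{P^3\max\{b_p/h,\sqrt{b_p}\}}=\frac{c\rho}{P^3}.\qquad∎$$

**Proof of Lemma 4.3.** If the best copy is evicted, then $M-2$ other stored copies arrived after it, and one further arrival caused the eviction. So $A\ge M-1$. If it is not evicted, then $A>K$.

Suppose a copy of arm $i$ is pulled $n\ge3$ times during the stay of the best copy. The pointer makes a full turn between two such pulls. So the best copy has at least $n-2$ samples when this copy survives the $(n-1)$-st of them.

Apply (4) to both copies, and recall that $\theta$ never decreases. This gives $\Delta_i\le4r(n-2)$ and $D_p\le2(\mu_*-\theta_p)\le4r(n-2)$. Consequently
$$n\le\frac{18\ell}{\max\{\Delta_i,D_p\}^2}. \tag{6}$$
This also holds for $n\le2$, and for the best copy itself.

A copy present for $a$ of these slots has $n+1\ge aB_p/M$. By (6), $\max\{\Delta_i,D_p\}\le\sigma/\sqrt a$. This proves both claims involving $\sigma$.

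Finally, suppose $D_p>0$. Then $1/D_p\le H$, since $D_p$ is the gap of an arm. The pass involves one copy of each arm and the old king. Summing (6) over these copies gives
$$AB_p\le18\ell\,\big(2/D_p^2+H/D_p\big)\le54\ell H/D_p.\qquad∎$$

**Proof of Lemma 4.4.** The event $\mathcal C^c$ contributes at most $2$. Pass $p$ lasts at most $4Kb_p$ rounds, so the first pass costs at most $8b_1H$.

On $\mathcal C$, arms that are near after pass $p$ cost at most $4Kb_{p+1}D_p$ in pass $p+1$. The old king is near, so each far arm $i$ has at most one copy in that pass. If this copy survives its $n$-th pull, (4) gives
$$\mu_i+2r(n)\ge\theta_p>\mu_*-\Delta_i/2.$$
It is therefore pulled at most $17\ell/\Delta_i^2$ times. So far arms cost at most $17\ell H$ per pass.

After pass $P$, the king costs at most $TD_P=Kb_{P+1}D_P$. Adding these terms proves the lemma. ∎

**Remark A.1.** Take $h=\infty$ in (1), so that $\rho=(T/K)^\alpha$ and $b_p\le\rho^2$. Put $x=\sqrt{38\ell/b_p}$, which bounds $D_p$ by (5). In pass $p+1$, arms with gap at most $x$ cost at most $4Kb_{p+1}x$ in total. Every other arm is far and costs at most $17\ell/x$. The first pass and the final phase cost $O(K\rho\sqrt\ell)$. Hence $R=O(PK^{1-\alpha}T^\alpha\sqrt{\log T})$.

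**Proof of Theorem 4.6.** *Lower bound.* The stream contains $m=\lfloor K/(8MP)\rfloor\ge4$ disjoint blocks. Put $\beta=4T/K$. For each seed, at least half of the blocks have at most $2T/m\le\min\{T/2,|J|\beta\}$ inside rounds. Apply Lemma 4.1 with $t=T$, and average over blocks and seeds. The ratio is at least
$$\frac{T}{640\max\{32MPT/K,\;2\sqrt{KT}\}}\ge c\lambda.$$

*Algorithm.* A *probe* of length $n$ pulls one arm with fresh statistics, updating the king and $\theta$ as in FIFO-LAM. If the arm is discarded, it scores $-\infty$ and the remaining rounds pull the king. Otherwise it scores $\hat\mu-r(n)$.

Let $W$ be the largest power of two not exceeding $\min\{K,(M-1)P/(8\log T)\}$. For $b=1,2,4,\dots$, run the following epoch.

1. In one pass, probe every arm with length $b$. List the positions of the $W$ highest scores.
2. For $s=W,W/2,\dots,2$, probe the $s$ listed arms with length $Wb/s$, and keep the higher-scoring half. Fetch these arms $M-1$ at a time, using passes during which no pull is made.

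All durations are fixed in advance. There are at most $2\log T$ epochs, each with at most $1+\log W+2W/(M-1)$ passes. The total is at most $4\log^2T+P/2\le P$.

*Regret.* At most $T$ probes start, so all confidence intervals hold except with probability at most $2/T$. Assume they hold. Define near arms and $D$ at the end of an epoch as before.

Write the length of the best arm's last probe in the epoch as $n=Wb/s$, with $s=W$ for step 1. Then $D\le4r(n)$. If the best arm misses the list or drops off it, at least $s/2$ other arms have gap at most $2r(n)$, so $H\ge s/(4r(n))$. If it stays to the end, then $n\ge Wb/2$, and we use $D\le D^2H$. In both cases,
$$D\le\min\{32\ell H/(Wb),\;4\sqrt{\ell/b}\}.$$

The next epoch lasts at most $4Kb\log T$ rounds, and it starts only if $b\le T/K$. Its near arms cost at most $CH\log^2T\cdot\min\{K/W,\sqrt{T/K}\}$. Each far arm is probed at most $1+\log W$ times, so far arms cost at most $CH\log^2T$. The first epoch costs at most $CH\log T$.

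Since $K/W\le CK\log T/(MP)$ and $\lambda\ge1$, summing over epochs gives $R\le C\lambda H\log^4T$. ∎

## B Proofs for Section 5

**Proof of Lemma 5.2.** Use the zones and the type $p\ge1$ from Appendix A, with $h=h_M$. Since $h\le K$ and $T\ge K^{3P+5}$, formula (3) gives
$$U_{q+1}/U_q=\rho/h\ge K^3\quad(q\ge1),\qquad U_1\ge K^3.$$
Write $U=U_p$.

**Step 1: the instances.** Define $\gamma>1$ by $\gamma^{2^{M-1}-1}=n/(16M^2)$. Put
$$g_1=1,\qquad g_{j+1}=\gamma g_j^2,\qquad G=\sum_{j=1}^Mg_j,\qquad \delta^2=\frac{\gamma}{200M^2U}.$$
Then $g_M=n/(16M^2)$, $MG\le n/16$ and $\gamma\ge h/(256P)$. Since $\gamma\le g_M\le K/64$,
$$(\delta g_M)^2\le\frac{10^{-7}K^3}{M^2U}. \tag{7}$$
In particular, all the means below lie in $[1/4,3/4]$.

We define distributions $Q_0,\dots,Q_M$ over Bernoulli instances.

- Under $Q_0$, a uniformly random position $x_0$ has mean $\frac12$. Every other position independently has level $j$ with probability $g_j/G$, and then has mean $\frac12-\delta g_j$.
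- For $Q_j$ with $j\ge1$, draw from $Q_0$ and reset a uniformly random position other than $x_0$ to mean $\frac12+\delta g_j$.

Each $Q_j$ is invariant under permutations and has a unique best arm. So a learner with ratio $\Lambda$ on shuffled streams satisfies
$$\mathbb E_{Q_j}R\le\Lambda\,\mathbb E_{Q_j}H\le\Lambda\,\frac{MK/G+1}{\delta}\le\frac{2\Lambda MK}{G\delta}. \tag{8}$$

For $\mu$ in the support of $Q_0$ and a position $x$ of level $j$, let $\mu^x$ be obtained by raising that mean to $\frac12+\delta g_j$. The map $(\mu,x)\mapsto\mu^x$ is injective, and
$$Q_j(\mu^x)=Q_0(\mu)\,\frac{G}{(K-1)g_j}. \tag{9}$$

**Step 2: the competing arms.** Fix a seed of type $p$. In Steps 2–4, draw $\mu$ from $Q_0$ conditioned on $x_0$ lying in the first half of $Z_p$. Extend the independent levels to fictitious positions beyond $K$.

For $j=1,\dots,M$, let $x_j$ be the first position of level $j$ after $x_{j-1}$. The increments $x_j-x_{j-1}$ are geometric with means $G/g_j$, and they are independent of $x_0$. Let $F=\{x_M\in Z_p\}$. By Markov's inequality, $\mathbb P(F^c)\le2MG/n\le1/8$.

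Put $d_j=t(p,x_M)-t(p,x_j)$ on $F$, and $d_j=0$ otherwise. Fix the increments. Each interval between consecutive arrivals of $Z_p$ in pass $p$ contributes to $d_j$ for at most $x_M-x_j$ of the $n/2$ values of $x_0$. These intervals have total length at most $U$. Hence, for $1\le j<M$,
$$\mathbb Ed_j\le\frac{2U}n\,\mathbb E[x_M-x_j]\le\frac{2U}{n}\cdot\frac{MG}{g_{j+1}}\le\frac{U}{8\gamma g_j^2}.$$
Also $d_M=0$. Therefore
$$(\delta g_j)^2\,\mathbb Ed_j\le\frac1{1600M^2}\qquad(1\le j\le M). \tag{10}$$

**Step 3: one of them is missing.** Let $S$ be the memory just after the last arrival of $Z_{p-1}$ in pass $p-1$. For $p=1$, let $S=\emptyset$. This set is determined after $v=u_{p-1}\le U/K^3$ pulls. An arm of $Z_p\setminus S$ cannot be pulled again until it arrives in pass $p$.

If all rewards were fair coins, $S$ would be independent of $x_0,\dots,x_M$. Each $x_j$ takes any given value with probability at most $2/n$. So $S$ would contain one of them with probability at most $2M(M+1)/n\le3/32$. By Fact 3.1 and (7), the true rewards raise this probability by less than $1/32$.

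For $0\le j\le M$, let $E_j$ be the event that:

- $F$ holds;
- $x_j\notin S$; and
- $x_j$ is not in memory just after the arrival of $x_M$ in pass $p$ has been processed.

Memory cannot hold all of $x_0,\dots,x_M$. Hence
$$\sum_{j=0}^M\mathbb P(E_j)\ge1-\tfrac18-\tfrac18=\tfrac34.$$

**Step 4: the missing arm could be the best.** Put $q_0=\mathbb P(E_0)$. For $j\ge1$, let $q_j$ be the probability of $E_j$ when, on $F$, the rewards come from $\mu^{x_j}$ instead of $\mu$. The positions $x_0,\dots,x_M$ are still those defined by $\mu$.

Fix $\mu$ satisfying $F$. If $x_j\in S$, stop when $S$ is determined. Otherwise stop once the arrival of $x_M$ in pass $p$ has been processed. By then $E_j$ is determined, and $x_j$ has been pulled at most $v+d_j$ times.

Fact 3.1, Jensen's inequality, (7) and (10) give
$$\mathbb P(E_j)-q_j\le\sqrt{12(\delta g_j)^2(v+\mathbb Ed_j)}\le\frac1{8M}.$$
Thus $\sum_{j=0}^Mq_j\ge1/2$.

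**Step 5: the regret.** On $E_j$, arm $x_j$ is unavailable for at least $u_{p+1}-u_p\ge U_{p+1}/2$ rounds. For $j\ge1$, each of these rounds costs at least $\delta g_j$ under $\mu^{x_j}$. The conditioning in Step 2 has probability $n/(2K)$. By (9), for our seed,
$$\mathbb E_{Q_j}R\ge\frac{G}{Kg_j}\cdot\frac n{2K}\cdot q_j\,\delta g_j\,\frac{U_{p+1}}2=\frac{Gn\,\delta\,U_{p+1}}{4K^2}\,q_j.$$
The last expression is also a lower bound for $j=0$, because each round without $x_0$ costs at least $\delta$, and $G\le K$.

Sum over $j$, average over seeds, and compare with (8). This gives
$$(M+1)\,\frac{2\Lambda MK}{G\delta}\ge\frac1{2P}\cdot\frac{Gn\,\delta\,U_{p+1}}{8K^2}.$$
Finally, substitute $G\ge n/(16M^2)$, $n\ge K/(4P)$ and the value of $\delta$:
$$\Lambda\ge\frac{c\,\gamma}{M^8P^4}\cdot\frac{U_{p+1}}{U_p}\ge\frac{c\,\rho}{M^8P^5}.\qquad∎$$

**Proof of Lemma 5.3.** We may assume that pass $p$ is completed. If the best copy is not evicted, then $A>K$, and Lemma 4.3 gives $D_p\le54\ell H/(KB_p)$. It remains to bound the contribution of evictions on $\mathcal C$.

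**Step 1: an eviction requires a chain.** For $i\ne*$, put $w_i=\sigma^2/\Delta_i^2$. Also put
$$\eta=\sum_{i\ne*}\sqrt{w_i}=\sigma H,\qquad \varphi=\frac K{2\eta}.$$
Give the best arm a variable weight $w_*=a$.

Say that arm $i$ *starts a $0$-chain* if $w_i\ge1$. For $k\ge1$, say that it *starts a $k$-chain* if one of the next $\lfloor w_i\rfloor$ positions holds a suboptimal arm that starts a $(k-1)$-chain.

Let $A'$ be the least integer $a\ge1$ for which the best arm starts an $(M-2)$-chain, or $\infty$ if there is none. It depends only on the permutation.

When the best copy is evicted, $M-2$ later arrivals are still stored. By Lemma 4.3, each such arm $i$ has been stored for between $1$ and $w_i$ slots. In order of arrival they form a chain for $w_*=A$. Hence $A\ge A'$.

**Step 2: chains are unlikely.** Let $\alpha_0=1$ and $\alpha_k=\varphi\sqrt{\alpha_{k-1}}$. For $0\le k\le M-2$, condition on the position of an arm $i$, and on the positions of at most $M-2-k$ other arms, all before it. We claim that $i$ starts a $k$-chain with probability at most $w_i/\alpha_k$.

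This is immediate for $k=0$. For $k\ge1$, take a union bound over the next arm $i'$ of the chain and its at most $w_i$ possible positions. Each placement has conditional probability at most $1/(K-M)\le2/K$. Given the placement, induction bounds the probability that the chain continues by
$$\min\{1,\,w_{i'}/\alpha_{k-1}\}\le\sqrt{w_{i'}/\alpha_{k-1}}.$$
The total is at most $2w_i\eta/(K\sqrt{\alpha_{k-1}})=w_i/\alpha_k$, which proves the claim.

Put $d=2^{M-1}$ and $\bar\alpha=\alpha_{M-2}=\varphi^{2-4/d}$. The claim gives $\mathbb P(A'\le a)\le a/\bar\alpha$ for all $a>0$. So $A'$ stochastically dominates a uniform variable on $[0,\bar\alpha]$.

**Step 3: the expected loss.** If $D_p>0$, then $1/H\le D_p\le\sigma/\sqrt A$, so $A\le\eta^2$. After an eviction we therefore have $D_p\le f(A')$, where
$$f(a)=\sigma a^{-1/2}\,\mathbf 1\{a\le\eta^2\}$$
is nonincreasing. By Step 2 and $\sigma=\sigma^2H/\eta$,
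$$\mathbb Ef(A')\le\frac1{\bar\alpha}\int_0^{\bar\alpha}f(a)\,da=2\sigma^2H\min\Big\{\frac1{\eta\sqrt{\bar\alpha}},\,\frac1{\bar\alpha}\Big\}.$$

Put $y=\varphi^{2/d}$. The two terms in the minimum equal $2y/K$ and $y^{-(d-2)}$. If $y\le h_M$, the first is at most $2h_M/K$. Otherwise the second is at most $h_M^{-(d-2)}=h_M/K$. Hence
$$\mathbb Ef(A')\le\frac{4\sigma^2Hh_M}{K}=\frac{76\,\ell Mh_MH}{KB_p}.\qquad∎$$
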